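# Super-replication of basket derivatives in time polynomial in the number of assets

Claude

*Autonomous unpublished manuscript*

## Abstract

Kahalé (2017) calculates the best super-replicating price of a derivative, a static hedge and a calibrated model by convex programming. His theorem needs quotes that are strictly free of arbitrage, and a subroutine whose cost is in general exponential in the number of assets. For basket derivatives, we obtain the same outputs within a fixed additive precision $\epsilon$ from any consistent quotes, in time polynomial in the numbers of assets, time-steps and quotes. We assume that asset prices are bounded, that the quotes are single-asset calls with a fixed number of maturities, and that the payoff depends on a fixed number of baskets through one state variable satisfying a continuity condition. Asian, lookback and forward start options and capped volatility and variance swaps qualify. If all calls expire with the derivative, the running time is also polynomial in $1/\epsilon$. Otherwise it contains a factor exponential in a power of $1/\epsilon$. Unless P = NP, polynomial dependence on $1/\epsilon$ is impossible with two maturities.

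Keywords: robust replication, basket options, martingale optimal transport, convex programming, approximation schemes.

## 1 Introduction

Calls on the constituents of a basket say little about how the constituents move together. Models that fit the same calls can therefore disagree widely on the price of a path-dependent basket derivative. The best super-replicating and sub-replicating prices measure this disagreement.

The main theorem of Kahalé (2017, Theorem 3.2) calculates the best super-replicating price with precision $\epsilon$, given the vector $\pi$ of prices of $l$ liquid derivatives. It also gives a static hedge and, after a further linear program, a calibrated model. It has three assumptions:

- A1 bounds certain super-hedging costs by $q$.
- A2 requires that each quote remain attainable when moved by $\pm\delta$.
- A3 asks for a subroutine that calculates super-hedging costs in time $\mathcal T$.

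The running time is $O(N(l^3+\mathcal T))$, where $N=O(l\ln(l(1+q)(1+\|\pi\|)/(\epsilon\delta)))$. Later cutting plane methods lower the term $l^3$ to $l^2$ (Jiang, Lee, Song and Wong 2020; see arXiv:2612.37288 for a deterministic method). They do not affect $\mathcal T$. As Kahalé's conclusion points out, $\mathcal T$ is in general exponential in the number $d$ of assets.

In one period, bounds on basket options are given by Hobson, Laurence and Wang (2005) and by d'Aspremont and El Ghaoui (2006). Bertsimas and Popescu (2002) prove that exact multi-asset bounds are NP-hard to find, and Neufeld, Papapantoleon and Xiang (2023) calculate such bounds by cutting planes. The closest positive results are those of Altschuler and Boix-Adserà (2023). They solve structured multimarginal transport problems in time polynomial in the number of marginals, without a martingale constraint.

With several periods, each asset must be a martingale given the past of all the assets. The linear programs of Guo and Obłój (2019) impose this condition on a product grid, whose size is exponential in $d$. Eckstein, Guo, Lim and Obłój (2021) and Che, Lim and Sun (2026) study duality and numerical methods for this problem. We know of no earlier multi-period algorithm for basket derivatives that has both a guaranteed precision and a running time polynomial in $d$.

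This paper gives such an algorithm. It has the outputs of Kahalé's theorem and does not assume A1, A2 or A3. It applies when prices are bounded, the liquid derivatives are consistently priced single-asset calls, and the payoff depends on $r$ baskets as specified in Subsection 3.1. Let $m$ be the number of time-steps and $p$ the number of maturities, including that of the derivative. For fixed $r$ and a fixed continuity constant, we prove the following.

- If $p=1$, the running time is polynomial in the input length, $m$ and $1/\epsilon$.
- For every $p$, it is at most $C(p,\epsilon)$ times a polynomial in the input length and $m$. The degree depends on neither $p$ nor $\epsilon$.
- Unless P = NP, it cannot be made polynomial in $\ln(1/\epsilon)$ when $p=1$, or in $1/\epsilon$ when $p=2$.

For $p\ge2$, our bound on $C(p,\epsilon)$ is exponential in a power of $1/\epsilon$ and doubly exponential in $p$. The improvement thus concerns the dependence on $d$ and the assumptions on the quotes. For a small number of assets, Kahalé's algorithm remains the faster one.

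The case $p=1$ is a fairly direct combination of Kahalé's backward induction with rounded dynamic programming in the manner of Ibarra and Kim (1975). The main work is for $p\ge2$. We replace an arbitrary model by a small sampled tree, as in Broadie and Glasserman (1997) and Kearns, Mansour and Ng (2002). Sampling destroys the martingale property, and an arbitrary repair would change the call prices. Our main tool is a repair that is made separately for each asset and preserves its law at the maturities exactly. The resulting error depends neither on $d$ nor on the size of the call positions.

Section 2 fixes the notation. Section 3 sets up the convex program and proves the main theorem, using a subroutine built in Section 4. Section 5 gives examples and the hardness results. Section 6 treats some payoffs that are not functions of a few baskets, and Section 7 concludes. The longer proofs are in the appendix.

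## 2 Preliminaries

### 2.1 The modelling framework

We use the framework of Kahalé (2017), with null interest rates and dividends. There are $d$ securities, with price vector $X_i=(S_i^1,\dots,S_i^d)$ at time-step $i$, $0\le i\le m$. The vector $X_0$ is known. Prices lie in a bounded interval, which we rescale to $[0,1]$, so that $\Omega=[0,1]^{dm}$.

A *gains function* is a sum $\sum_{i=1}^m\xi_i^T(X_i-X_{i-1})$, where $\xi_i$ is any function of $X_1,\dots,X_{i-1}$. A *risk-neutral probability* is a finite-support probability on $\Omega$ under which $X$ is a martingale. Let $\mathbb P$ be the set of these probabilities.

### 2.2 The super-hedging cost

The super-hedging cost $c(\Psi)$ of a function $\Psi$ on $\Omega$ is the infimum of the numbers $\gamma$ such that $\Psi\le\gamma+g$ for some gains function $g$. The following duality is standard (compare Kahalé 2017, Section 4).

**Lemma 2.1.** *If $\Psi$ is continuous, then $c(\Psi)=\max_{P\in\mathbb P}E_P(\Psi)$.*

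### 2.3 The super-replicating price

Let $\phi=(\phi_1,\dots,\phi_l)$ be liquid derivatives with price vector $\pi$, and let $\psi$ be the derivative to be hedged. Set

$$V=\{(\beta,\gamma)\in\mathbb R^l\times\mathbb R:c(\psi-\beta^T\phi)\le\gamma\},\qquad \pi_{\sup}=\inf_{(\beta,\gamma)\in V}\beta^T\pi+\gamma.$$

A probability $P\in\mathbb P$ is *calibrated* if $E_P(\phi)=\pi$. In that case $E_P(\psi)\le\pi_{\sup}$.

All numerical data are rational, and running times count bit operations.

## 3 Super-replication as a convex program

### 3.1 General assumptions

Let $W$ be a non-negative $r\times d$ matrix whose rows sum to $1$. The vector of baskets is $I_i=WX_i\in[0,1]^r$. For $y\in\mathbb R^r$, write $\|y\|=r^{-1}\sum_j|y_j|$. The weights $w_k=r^{-1}\sum_jW_{jk}$ sum to $1$, and $\|Wx\|\le\sum_kw_k|x_k|$.

**B1.** Each component of $\phi$ is a call on one security, with strike in $[0,1]$ and maturity in $\{t_1,\dots,t_p\}$, where $0=t_0<t_1<\dots<t_p=m$. A calibrated probability exists.

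**B2.** $\psi=\zeta_m$, where $\zeta_0=0$ and $\zeta_i=H_i(\zeta_{i-1},I_{i-1},I_i)$. Each $H_i:[0,1]^{1+2r}\to[0,1]$ is continuous, is 1-Lipschitz in its first argument, and can be evaluated to any precision in polynomial time.

For $i<j$ and a path $y=(y_i,\dots,y_j)$, let $H_{i,j}(z,y)$ be the state reached at time-step $j$ when this recursion starts from $z$ at time-step $i$ and runs along $y$.

**B3.** We are given $\kappa\ge1$ such that, for all $i<j$ and $z\in[0,1]$,

$$E|H_{i,j}(z,Y)-H_{i,j}(z,Y')|\le\kappa\sqrt{E\|Y_j-Y'_j\|}$$

whenever $Y$ and $Y'$ are $[0,1]^r$-valued martingales for a common filtration on a finite probability space.

In the examples of Section 5, $\kappa$ depends on neither $m$ nor $d$. The assumptions are preserved when $\psi$ is replaced by $1-\psi$, so they also cover sub-replication.

We include in $\phi$, for each $k$, the call on security $k$ with strike $0$, maturity $t_1$ and price $S_0^k$. Its payoff differs from its price by a gains function. Including it therefore changes neither $\pi_{\sup}$ nor the calibrated probabilities, and it can be removed from any hedge at no cost.

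### 3.2 Small trees

Fix integers $L\ge3$ and $b\ge L^3$. The next lemma corrects the mean of a sample without creating a bias.

**Lemma 3.1.** *Let $\rho$ be a probability on a finite set, $f$ a real function on that set, and $\theta_1,\dots,\theta_b$ an independent sample from $\rho$. Using additional randomness, one can define random probabilities $q_1,\dots,q_b$ on the set, with finitely many possible values, such that their average $\bar q$ satisfies:*

1. *the mean of $f$ under $\bar q$ always equals its mean under $\rho$;*
2. *$E(\bar q)=\rho$;*
3. *$E\big(b^{-1}\sum_jq_j(\theta_j)\big)\ge1-3/L$.*

Let $\mathcal U$ be the tree with $p$ levels in which the root has level $1$ and every non-leaf node has $b$ children. It has

$$n=1+b+\dots+b^{p-1}$$

nodes. We write $(u_1,\dots,u_p)$ for a uniformly distributed branch from the root to a leaf.

**Definition 3.1.** *A plan is a finite-support joint law of the branch and of variables $x_1,\dots,x_p\in[0,1]$ with the following property. For $a<p$, given $(u_a,x_1,\dots,x_a)$, the node $u_{a+1}$ is a uniform child of $u_a$, and $x_{a+1}$ has mean $x_a$.*

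Let $P\in\mathbb P$. A *history* of level $a$ is a value of $(X_1,\dots,X_{t_a})$ with positive probability. We assign a random history $\Theta(u)$ of the corresponding level to each node $u$. The history of the root is drawn from $P$. The histories of the children of $u$ are drawn independently from $P(\cdot\mid\Theta(u))$.

**Proposition 3.1.** *One can choose plans $x^1,\dots,x^d$, depending on $\Theta$ and on additional finitely-valued randomness, such that the following holds for each $k$ after averaging over all the randomness.*

1. *The vector $(x_1^k,\dots,x_p^k)$ has the law of $(S_{t_1}^k,\dots,S_{t_p}^k)$ under $P$.*
2. *The variable $x_a^k$ differs from the value of $S_{t_a}^k$ in $\Theta(u_a)$ with probability at most $3(a-1)/L$.*

### 3.3 Tree models

Given $\epsilon\in(0,1)$, let $D=\lceil\log_2d\rceil$ and

$$\lambda=\Big\lceil\frac{2p\kappa^2}{\epsilon}\Big\rceil,\quad \frac1h=\Big\lceil\frac{8p\lambda(3D+10)}{\epsilon}\Big\rceil,\quad L=\Big\lceil\frac{12\lambda p^2}{\epsilon}\Big\rceil,\quad b=L^{r+3}.\tag{3.1}$$

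Let $\Gamma$ and $\Gamma'$ be the sets of multiples of $h$ and of $h/m$ in $[0,1]$.

A *skeleton* is a map $s:\mathcal U\to\Gamma$. From skeletons $s^1,\dots,s^d$ we calculate rounded basket values as follows. Fix a binary tree of depth $D$ whose leaves are the securities. To each group $A$ of securities in this tree we attach a map $y_A:\mathcal U\to\Gamma^r$. If $A=\{k\}$, every coordinate of $y_A$ is $s^k$. If $A$ splits into $A'$ and $A''$, coordinate $j$ of $y_A$ is

$$\frac{W_j(A')\,y_{A',j}+W_j(A'')\,y_{A'',j}}{W_j(A)}$$

rounded down to $\Gamma$, where $W_j(A)=\sum_{k\in A}W_{jk}$. It is $0$ if $W_j(A)=0$. The map $y$ attached to the whole set is the *aggregate* of the skeletons. Each level adds an error of at most $h$, so

$$\|y(u)-W(s^1(u),\dots,s^d(u))\|\le Dh.\tag{3.2}$$

Between maturities, we follow only the baskets. Fix a $\Gamma'$-valued function $\tilde H_i$ that is within $h/m$ of $H_i$ at grid points. A *bridge* for period $a$, starting from $(y,z)\in\Gamma^r\times\Gamma$, is a $(\Gamma')^r$-valued martingale $(Y_i)_{t_{a-1}\le i\le t_a}$ that starts at $y$. Its state starts at $z$ and follows $Z_i=\tilde H_i(Z_{i-1},Y_{i-1},Y_i)$. By B2,

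$$|Z_{t_a}-H_{t_{a-1},t_a}(z,Y)|\le h.\tag{3.3}$$

**Definition 3.2.** *A scheme consists of:*

- *a skeleton $s^k$ and a plan for each security $k$, with $y$ denoting the aggregate of the skeletons;*
- *a map $z:\mathcal U\to\Gamma$;*
- *for each node $u$ of level $a<p$, a joint law of a uniform child of $u$ and of a bridge for period $a+1$ starting from $(y(u),z(u))$.*

*A tree model is a finite-support joint law of a scheme and of a bridge for period $1$. This bridge starts from $(y_0,0)$, where $y_0$ is $I_0$ rounded down to $\Gamma^r$.*

A tree model $M$ is *run* as follows. Draw the first bridge $(Y^1,Z^1)$ and the scheme, and draw the $x_1^k$ independently according to their plans. Then, for $a=1,\dots,p-1$:

1. Draw $(Y^{a+1},Z^{a+1})$ and $u_{a+1}$ from the law attached to $u_a$.
2. Independently for each $k$, draw $x_{a+1}^k$ from its conditional law under the plan, given $(u_{a+1},x_1^k,\dots,x_a^k)$.

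Given the scheme, the branch and $x^k$ then have the law prescribed by plan $k$.

Let $\phi(M)$ be the vector of expected call payoffs when $S_{t_a}^k$ is replaced by $x_a^k$. Define the mismatches

$$\Delta_a=\lambda\|Y^a_{t_a}-y(u_a)\|+|Z^a_{t_a}-z(u_a)|$$

and the *score*

$$v(M)=E\Big(z(u_p)-\sum_{a=1}^p\Delta_a-\lambda\sum_{a=1}^p\sum_{k=1}^dw_k|x_a^k-s^k(u_a)|\Big).\tag{3.4}$$

A mixture of tree models is a tree model, and $v$ and $\phi$ are affine under mixing. The next two propositions show that tree models can stand in for risk-neutral probabilities.

**Proposition 3.2.** *If $\phi(M)=\pi$, the run of $M$ defines a calibrated probability $P$ with $E_P(\psi)\ge v(M)-\epsilon/2$.*

**Proposition 3.3.** *For every $P\in\mathbb P$, calibrated or not, there is a tree model $M$ with $\phi(M)=E_P(\phi)$ and $v(M)\ge E_P(\psi)-\epsilon/2$.*

### 3.4 The convex program

Consider the program

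$$\min\ \beta^T\pi+\gamma\quad\text{subject to}\quad v(M)\le\beta^T\phi(M)+\gamma\ \text{ for every tree model }M.\tag{3.5}$$

We solve it with the following result of Grötschel, Lovász and Schrijver (1988, Theorem 6.4.9 and Lemma 6.5.15). Suppose that a linear program has a finite optimum, that its inequalities have encoding length at most a known $\Lambda$, and that an oracle returns a violated inequality at any infeasible rational point. Then one can find an optimal solution, and an optimal dual solution supported on inequalities returned by the oracle. The time and the number of oracle calls are polynomial in $\Lambda$, the dimension and the length of the objective.

Let $\ell$ be the length of the input, and set

$$\mathcal N=\ell\,m^r\Big(\frac{p\kappa\log_2(4d)}{\epsilon}\Big)^{rn}.$$

By (3.1), $n\le2(37p^3\kappa^2/\epsilon^2)^{(r+3)(p-1)}$, and $n=1$ if $p=1$.

**Theorem 3.1.** *Assume B1, B2 and B3, and let $\epsilon\in(0,1)$. A deterministic algorithm finds, in time polynomial in $\mathcal N$, a vector $(\beta^*,\gamma^*)\in V$ and a tree model defining a probability $P\in\mathbb P$ such that $E_P(\phi)=\pi$ and*

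$$E_P(\psi)\le\pi_{\sup}\le\beta^{*T}\pi+\gamma^*\le E_P(\psi)+\epsilon.\tag{3.6}$$

*In particular:*

1. *if $p=1$ and $r$ is fixed, the running time is polynomial in $\ell$, $m$, $\kappa$ and $1/\epsilon$;*
2. *in general, it is at most $C(p,r,\kappa,\epsilon)\,(\ell m^r)^{O(1)}$.*

*Proof.* Proposition 4.1 below gives a subroutine that maximizes $v(M)-\beta^T\phi(M)$ for any rational $\beta$. The vectors $(\phi(M),v(M))$ that it returns have length polynomial in $\mathcal N$, uniformly in $\beta$. There are thus finitely many of them. Their inequalities imply all those of (3.5) for rational $\beta$, and hence for all $\beta$ by continuity. So (3.5) is a linear program, and the subroutine is a separation oracle for it.

The point $(\mathbf 0,1)$ is feasible. By B1 and Proposition 3.3, some tree model has $\phi(M)=\pi$, so the objective is bounded below. The result quoted above yields an optimal $(\beta,\gamma)$, together with weights $\alpha_j\ge0$ and tree models $M_j$ such that

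$$\sum_j\alpha_j=1,\qquad\sum_j\alpha_j\phi(M_j)=\pi,\qquad\sum_j\alpha_jv(M_j)=\beta^T\pi+\gamma.$$

Applying Proposition 3.2 to the mixture gives a calibrated $P$ with $E_P(\psi)\ge\beta^T\pi+\gamma-\epsilon/2$.

By Proposition 3.3 and the feasibility of $(\beta,\gamma)$, every $P'\in\mathbb P$ satisfies $E_{P'}(\psi-\beta^T\phi)\le\gamma+\epsilon/2$. Lemma 2.1 shows that $(\beta^*,\gamma^*)=(\beta,\gamma+\epsilon/2)$ belongs to $V$. This proves (3.6).

The first time bound follows from $n=1$. The second holds because $n$ does not depend on $d$, so that $(\log_2(4d))^{rn}\le C'd$ with $C'$ depending only on $rn$. □

As in Kahalé's theorem, the gains function that completes the static hedge is not part of the output. The probability $P$ is given implicitly, since its support may be exponentially large.

## 4 Recursive calculation of the best tree model

**Proposition 4.1.** *Given a rational vector $\beta$, a tree model maximizing $v(M)-\beta^T\phi(M)$ can be found in time polynomial in $\mathcal N$ and the length of $\beta$. The length of $(\phi(M),v(M))$ is bounded by a polynomial in $\mathcal N$ alone.*

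*Proof.* Once the skeletons and $z$ are fixed, the contribution of a scheme to the objective is a sum of terms, each involving at most one plan or one bridge. We optimize these terms in turn.

*Step 1: one security.* Fix $k$ and a skeleton $s$. Let $g_a(x)$ be the payoff of the positions that $\beta$ holds in calls on security $k$ with maturity $t_a$. For a node $u$ of level $a$, define

$$F_u(x)=-g_a(x)-\lambda w_k|x-s(u)|+C_u(x),\qquad x\in[0,1].$$

Here $C_u=0$ at a leaf. If $u$ has children $u1,\dots,ub$, then

$$C_u(x)=\max\Big\{\frac1b\sum_j\overline{F_{uj}}(x'_j):x'_j\in[0,1],\ \frac1b\sum_jx'_j=x\Big\},$$

where the bar denotes the concave envelope.

The best contribution of a plan is $G_k(s)=\max_xF_{\rm root}(x)$. To see this, condition on $(u_a,x_1,\dots,x_a)$ and let $x'_j$ be the mean of $x_{a+1}$ given that child $j$ is drawn. The $x'_j$ average to $x_a$, so Jensen's inequality and backward induction give the upper bound. It is attained by choosing optimal $x'_j$ and splitting each of them between the two adjacent breakpoints of $\overline{F_{uj}}$.

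All these functions are piecewise linear. The graph of $C_u$ is obtained by listing the pieces of the $\overline{F_{uj}}$ in order of decreasing slope and dividing their lengths by $b$. Hence $F_u$ has at most $(l+2)n$ pieces.

Let $Q$ be a common denominator of $h$ and the strikes. Breakpoints of level $a$ are multiples of $1/(Qb^{p-a})$. If $x$ is such a breakpoint, filling the pieces in the order above gives $x'_j$ that are multiples of $1/(Qb^{p-a-1})$. Starting from a maximizing breakpoint of $F_{\rm root}$, we obtain an optimal plan with at most $(2b)^{p-1}\le n^2$ outcomes. Its values and transition probabilities are ratios of integers not exceeding $Qb^{p-1}$, whatever $\beta$ is.

*Step 2: aggregation.* For each group $A$ of the binary tree and each map $y:\mathcal U\to\Gamma^r$, let $G_A(y)$ be the maximum of $\sum_{k\in A}G_k(s^k)$ over the skeletons with $y_A=y$. It is $-\infty$ if there are none. The table $G_A$ is obtained from those of the two subgroups by examining $|\Gamma|^{2rn}$ pairs.

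*Step 3: bridges.* Fix $y$, $z$ and a non-leaf node $u$. The smallest expected mismatch of the bridge attached to $u$ is the value of a linear program. Its variables are the probabilities of the triples $(Y_{i-1},Z_{i-1},Y_i)$ and of the pairs formed by the end state and the child. Its constraints are:

- conservation of probability, from the given starting state;
- a zero mean increment of $Y$ from each state $(Y_{i-1},Z_{i-1})$;
- probability $1/b$ for each child.

Every admissible law gives a feasible point. Conversely, every feasible point is realized by a Markov chain $(Y,Z)$ in which $Y$ is a martingale. We take an optimal basic solution. Enumerating $y$ and $z$ now gives the best scheme for each attainable value of $(y(u_1),z(u_1))$.

*Step 4: the first period.* We use the same linear program, with the child replaced by one of these best schemes and without the uniformity constraint. The objective is the expected contribution of the scheme minus $E(\Delta_1)$. The constraints do not depend on $\beta$, so neither does the bound on the length of a basic solution.

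The quantities $|\Gamma|^{(2r+1)n}$ and $|\Gamma'|^{2r+1}$ are polynomial in $\mathcal N$. Both claims follow. □

## 5 Examples

We take $r=1$. For martingales as in B3, write $e=E|Y_j-Y'_j|$ and $R=\max_t|Y_t-Y'_t|$. Since $|Y_j-Y'_j|\le1$, we have $E(Y_j-Y'_j)^2\le e$. Doob's inequality then gives $E(R^2)\le4e$.

### 5.1 Asian, lookback and forward start options

Let $K\in[0,1]$ be a strike.

- For an Asian call, take $H_i(z,y,y')=\min(1,z+y'/m)$ and apply $z\mapsto(z-K)^+$ at the end of the last step.
- For a lookback call, do the same with $H_i(z,y,y')=\max(z,y')$.
- For a forward start call, store the basket value in the state at the reset date, and take $H_m(z,y,y')=(y'-z)^+$.

In each case $|H_{i,j}(z,Y)-H_{i,j}(z,Y')|\le2R$. Hence B2 and B3 hold with $\kappa=4$.

### 5.2 Volatility and variance swaps

Suppose that prices before rescaling lie in $[S_-,S_+]$, with $S_->0$, and that the square root of the sum of squared log-returns is capped at $\nu$. Let $f(y)=\nu^{-1}\ln(S_-+(S_+-S_-)y)$ and

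$$H_i(z,y,y')=\min\Big(1,\sqrt{z^2+(f(y')-f(y))^2}\Big).$$

Up to a constant factor, $\zeta_m$ is the payoff of the capped volatility swap.

Write $\nabla$ for the increment over one time-step. Expressing $\nabla f(Y)$ as $\nabla Y$ times an average of $f'$ gives

$$|\nabla f(Y)-\nabla f(Y')|\le\|f'\|_\infty|\nabla(Y-Y')|+\|f''\|_\infty R\,|\nabla Y|.$$

The difference $|H_{i,j}(z,Y)-H_{i,j}(z,Y')|$ is at most the Euclidean norm, over the time-steps, of the left-hand side. By orthogonality of martingale increments, $E\sum(\nabla(Y-Y'))^2\le e$ and $E\sum(\nabla Y)^2\le1/4$. The Cauchy–Schwarz inequality yields B3 with $\kappa=\max(1,\|f'\|_\infty+\|f''\|_\infty)$.

Applying $z\mapsto z^2/2$ at the end of the last step gives the capped variance swap, with the same $\kappa$.

### 5.3 Discussion of results

The number of iterations in Kahalé's theorem is logarithmic in $1/\epsilon$. Under B1–B3, such a dependence on $\epsilon$ cannot be expected of an algorithm that is polynomial in $d$. The next theorem also separates one maturity from two.

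**Theorem 5.1.** *Assume P $\ne$ NP. Consider instances satisfying B1–B3 with $r=\kappa=1$, equal weights and $\psi=1-|I_m-K|$, for a given strike $K$.*

1. *If $m=p=1$, no algorithm calculates $\pi_{\sup}$ with precision $\epsilon$ in time polynomial in $\ell$ and $\ln(1/\epsilon)$.*
2. *If $m=p=2$, no algorithm does so in time polynomial in $\ell$ and $1/\epsilon$.*

The first part is a standard reduction from the partition problem. The second relies on the martingale constraint.

## 6 Extensions

Proposition 3.1 does not involve the payoff. When the number of time-steps is fixed, it lets us replace the dynamic subroutine of Assumption A3 by a static maximization, for any payoff that is Lipschitz in the sense below.

**Theorem 6.1.** *Assume B1 and $m=p$. Suppose that, for given non-negative weights $w_k$ summing to $1$,*

$$|\psi(x)-\psi(x')|\le\sum_{a,k}w_k|x_a^k-x_a'^k|\qquad\text{on }\Omega.$$

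*Let $\epsilon\in(0,1)$, $1/h=\lceil8p/\epsilon\rceil$, $L=\lceil6p^2/\epsilon\rceil$ and $b=L^3$. Suppose that $\psi$ can be evaluated exactly, in polynomial time, on $\Gamma^{dp}$. Suppose also that a subroutine, given rational tables $G_k$, maximizes*

$$E\,\psi(s(u_1),\dots,s(u_p))+\sum_kG_k(s^k)\tag{6.1}$$

*over the skeletons $s=(s^1,\dots,s^d)$. Then a vector $(\beta^*,\gamma^*)\in V$ and a calibrated $P$ satisfying (3.6) can be found with a number of operations and subroutine calls polynomial in $\ell$ and $|\Gamma|^n$.*

*Proof.* Drop the bridges and the maps $y$ and $z$ from Definition 3.2, and set

$$v(M)=E\Big(\psi(s(u_1),\dots,s(u_p))-\sum_{a,k}w_k|x_a^k-s^k(u_a)|\Big).$$

If $\phi(M)=\pi$, the law $P$ of $(x_a^k)$ in the run is risk-neutral and calibrated. The Lipschitz condition gives $E_P(\psi)\ge v(M)$.

Conversely, given $P\in\mathbb P$, take the plans of Proposition 3.1, and obtain skeletons by rounding the prices in $\Theta$. Then $\phi(M)=E_P(\phi)$ and

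$$v(M)\ge E_P(\psi)-2ph-\frac{3p^2}{2L}\ge E_P(\psi)-\frac\epsilon2.$$

Step 1 of Section 4 with $\lambda=1$, followed by the subroutine, maximizes $v(M)-\beta^T\phi(M)$. Program (3.5) is feasible because $\psi$ is bounded. The proof of Theorem 3.1 now applies. □

For example, suppose that $\psi$ is a sum of path-dependent payoffs on pairs of securities, and that the pairs form a forest. Then (6.1) can be maximized by eliminating the leaves of the forest one at a time, at a cost polynomial in $\ell$ and $|\Gamma|^n$. This covers books of spread options that are not functions of a few baskets.

## 7 Conclusion

For basket derivatives satisfying B1–B3, with fixed numbers of baskets and maturities, robust prices, static hedges and exactly calibrated models can be calculated to any fixed precision in time polynomial in the number of assets. The dependence on the precision is polynomial for one maturity. Unless P = NP, it cannot be polynomial for two.

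With several maturities our constants are far too large for practical use, and we report no numerical experiments. We have not treated liquid options on the baskets themselves, or discontinuous payoffs such as barrier options. We do not know whether the doubly exponential dependence on the number of maturities is necessary.

## A Proof of Lemma 2.1

Gains functions have mean zero, so $E_P(\Psi)\le c(\Psi)$ for $P\in\mathbb P$.

Let $\Psi_m=\Psi$. Define $\Psi_i(x_1,\dots,x_i)$ as the value at $x_i$ of the concave envelope of $\Psi_{i+1}(x_1,\dots,x_i,\cdot)$, with $x_0=X_0$. By Carathéodory's theorem, the envelope is a supremum over convex combinations of $d+2$ points.

Suppose that $\Psi_{i+1}$ is bounded and upper semicontinuous. By compactness, the supremum is attained, and it is jointly upper semicontinuous in the history and the point of evaluation. By induction this holds for every $i$. Pasting the maximizers gives $P\in\mathbb P$ with $E_P(\Psi)=\Psi_0$.

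An upper semicontinuous concave function on the cube is the infimum of its affine majorants. For any $\eta>0$, we can therefore choose $\xi_{i+1}$ such that $\Psi_{i+1}\le\Psi_i+\eta+\xi_{i+1}^T(X_{i+1}-X_i)$. Summing over $i$ gives $c(\Psi)\le\Psi_0+m\eta$. □

## B Proof of Lemma 3.1

Order the points by the value of $f$ and cut the mass of $\rho$ into $L$ equal consecutive parts, splitting atoms if necessary. This writes $\rho=L^{-1}\sum_{c=1}^L\rho_c$. Let $\mu_c$ be the mean of $f$ under $\rho_c$. Call $c$ *inner* if $1<c<L$. For inner $c$, the values of $f$ on the support of $\rho_c$ lie in $[\mu_{c-1},\mu_{c+1}]$.

Independently for each $j$, assign $\theta_j$ to class $c$ with probability $\rho_c(\theta_j)/(L\rho(\theta_j))$. The classes are independent and uniform. Given the classes, each point of class $c$ has law $\rho_c$. Let $n_c$ be the size of class $c$, and set $\alpha_c=\min(1/L,n_c/b)$.

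If $\theta_j$ belongs to an inner class $c$, set $\omega_j=b\alpha_c/n_c\in[0,1]$. Otherwise set $\omega_j=0$. For inner $c$, define the probability

$$\hat\rho_c=\frac Lb\sum_{j\text{ in class }c}\omega_j\delta_{\theta_j}+(1-L\alpha_c)\rho_c,$$

and let $\hat\mu_c$ be the mean of $f$ under it. Then $\hat\mu_c\in[\mu_{c-1},\mu_{c+1}]$. Telescoping shows that

$$\Big|\sum_{c\text{ inner}}(\hat\mu_c-\mu_c)\Big|\le\mu_L-\mu_1.$$

Hence this sum equals $\tau(\mu_L-\mu_1)$ for some $\tau\in[-1,1]$. We take $\tau=0$ if $\mu_L=\mu_1$.

The measure

$$\sigma=\sum_{c\text{ inner}}\Big(\frac1L-\alpha_c\Big)\rho_c+\frac{(1+\tau)\rho_1+(1-\tau)\rho_L}{L}$$

is non-negative. Its mass is $|\sigma|=1-b^{-1}\sum_j\omega_j\ge2/L$. Set $q_j=\omega_j\delta_{\theta_j}+(1-\omega_j)\sigma/|\sigma|$. Then

$$\bar q=\frac1L\Big(\sum_{c\text{ inner}}\hat\rho_c+(1+\tau)\rho_1+(1-\tau)\rho_L\Big).$$

The first claim follows from the choice of $\tau$. Given the classes, $\hat\rho_c$ has expectation $\rho_c$, and so $\tau$ has expectation $0$. This proves the second claim.

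Finally, $n_c/b$ has mean $1/L$ and variance at most $1/(Lb)$. Therefore

$$E|\sigma|=\frac2L+\sum_{c\text{ inner}}E\Big(\frac1L-\frac{n_c}b\Big)^+\le\frac2L+\frac12\sqrt{\frac Lb}\le\frac3L.$$

Since $q_j(\theta_j)\ge\omega_j$, the third claim follows. □

## C Proof of Proposition 3.1

Fix $k$. At each node $u$ of level $a<p$, apply Lemma 3.1 with fresh randomness. The set is that of the histories of level $a+1$ extending $\Theta(u)$, with $\rho=P(\cdot\mid\Theta(u))$ and $f=S_{t_{a+1}}^k$. The sample consists of the histories of the children of $u$. Denote the resulting probabilities by $q_j^u$.

We define histories $\theta_1,\dots,\theta_p$ along the branch, starting from $\theta_1=\Theta(u_1)$. If $\theta_a=\Theta(u_a)$ and $u_{a+1}$ is child number $j$, draw $\theta_{a+1}$ from $q_j^{u_a}$. If $\theta_a\ne\Theta(u_a)$, draw $\theta_{a+1}$ from $P(\cdot\mid\theta_a)$. Let $x_a^k$ be the value of $S_{t_a}^k$ in $\theta_a$.

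First condition on $\Theta$ and on all the $q_j^u$. Given $(u_a,\theta_a)$, the next node is uniform. Moreover $x_{a+1}^k$ has mean $x_a^k$, by the first part of the lemma and the martingale property of $P$. Since $\theta_a$ determines $x_1^k,\dots,x_a^k$, we have a plan.

Now condition only on $u_a$, $\theta_a$ and $\Theta(u_a)$. The sample at $u_a$ and its additional randomness have not been used so far. By the second part of the lemma, $\theta_{a+1}$ has law $P(\cdot\mid\theta_a)$ in both cases. Hence $\theta_p$ has law $P$.

If $\theta_a=\Theta(u_a)$, the third part shows that $\theta_{a+1}\ne\Theta(u_{a+1})$ with probability at most $3/L$. A union bound over the levels completes the proof. □

## D Proof of Proposition 3.2

In the run of $M$, let $(\mathcal G_i)$ be the filtration that reveals each bridge step by step. It reveals the scheme at time-step $t_1$, and $u_a$ and the $x_a^k$ at time-step $t_a$. The $\sigma$-algebra $\mathcal G_0$ is trivial, and each $Y^a$ is a martingale on its period.

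Given $\mathcal G_{t_a}$, the node $u_{a+1}$ is uniform. Definition 3.1 therefore gives $E(x_{a+1}^k\mid\mathcal G_{t_a})=x_a^k$. The calls with strike $0$ give $E(x_1^k)=S_0^k$. Hence

$$S_i^k=E(x_p^k\mid\mathcal G_i)$$

defines a $[0,1]^d$-valued martingale that starts at $X_0$ and satisfies $S_{t_a}^k=x_a^k$. Its law $P$ is a calibrated probability.

Write $z_a=z(u_a)$, $z_0=0$ and $e_a=E\|I_{t_a}-Y_{t_a}^a\|$. By (3.2),

$$e_a\le\sum_kw_kE|x_a^k-s^k(u_a)|+Dh+E\|Y_{t_a}^a-y(u_a)\|.$$

Apply B3 to $I$ and $Y^a$ on each atom of $\mathcal G_{t_{a-1}}$, with initial state $z_{a-1}$, and use Jensen's inequality. Together with B2 and (3.3), this gives

$$E|\zeta_{t_a}-z_a|\le E|\zeta_{t_{a-1}}-z_{a-1}|+\kappa\sqrt{e_a}+h+E|Z_{t_a}^a-z_a|.$$

For every $e\ge0$,

$$\kappa\sqrt e\le\lambda e+\frac{\kappa^2}{4\lambda}.\tag{D.1}$$

Summing over $a$ and comparing with (3.4), we obtain

$$E_P(\psi)\ge v(M)-p\Big(\frac{\kappa^2}{4\lambda}+\lambda Dh+h\Big).$$

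By (3.1), the amount subtracted is at most $\epsilon/4$. □

## E Proof of Proposition 3.3

We first approximate a martingale by a bridge.

**Lemma E.1.** *Let $I$ be a $[0,1]^r$-valued martingale on a finite probability space, over period $a$, with a deterministic initial value. Let $y\in\Gamma^r$. On a finite extension of the space, there is a bridge $Y$ starting at $y$ such that $(I,Y)$ is a martingale and*

$$E\|Y_{t_a}-I_{t_a}\|\le\|y-I_{t_{a-1}}\|+h.$$

*Proof.* We work on each coordinate separately. Let $x$ and $x'$ be the current values of $I$ and $Y$. Define

$$A(t)=\frac{x'}{x}\,t\quad\text{if }x'<x,\qquad A(t)=1-\frac{1-x'}{1-x}(1-t)\quad\text{if }x'>x,$$

and $A(t)=t$ if $x'=x$. The map $A$ is affine, sends $[0,1]$ into itself and sends $x$ to $x'$. Moreover $A(t)-t$ has constant sign. Given the past, $A(I_{i+1})$ thus has mean $x'$, and $|A(I_{i+1})-I_{i+1}|$ has mean $|x'-x|$.

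Let $Y_{i+1}$ be an unbiased random rounding of $A(I_{i+1})$ to an adjacent point of $\Gamma'$. Each time-step increases the expected distance by at most $h/m$. □

Take $\Theta$ and the plans of Proposition 3.1. For a history $\theta$, let $S^k(\theta)$, $I(\theta)$ and $\zeta(\theta)$ denote the values at its last time-step. Define $s^k(u)$ and $z(u)$ by rounding $S^k(\Theta(u))$ and $\zeta(\Theta(u))$ down to $\Gamma$. By (3.2),

$$\|y(u)-I(\Theta(u))\|\le(D+1)h,\qquad|z(u)-\zeta(\Theta(u))|\le h.\tag{E.1}$$

Let $u$ have level $a<p$. Draw a history $\theta$ of level $a+1$ from $P(\cdot\mid\Theta(u))$. Apply Lemma E.1 to the baskets along $\theta$, starting the bridge from $(y(u),z(u))$. By (E.1), (3.3), B2 and B3, its end state $(Y,Z)$ satisfies

$$E\|Y-I(\theta)\|\le(D+2)h,\qquad E|Z-\zeta(\theta)|\le2h+\kappa\sqrt{(D+2)h}.\tag{E.2}$$

We now attach a child to this bridge. Partition $[0,1]^{r+1}$ into $L^{r+1}$ cubes of side $1/L$. Couple $\theta$ with a uniform child $u'$ of $u$ so that $(I,\zeta)(\theta)$ and $(I,\zeta)(\Theta(u'))$ lie in the same cube with the largest possible probability.

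The probability of failure is the total variation distance between a law on $L^{r+1}$ points and its empirical law from $b$ independent draws. Averaged over $\Theta$, it is at most $\frac12\sqrt{L^{r+1}/b}=1/(2L)$. On average over $\Theta$, therefore,

$$E\|I(\theta)-I(\Theta(u'))\|\le\frac3{2L},\qquad E|\zeta(\theta)-\zeta(\Theta(u'))|\le\frac3{2L}.\tag{E.3}$$

This completes the definition of a random scheme. For the first period, build the bridge from $(y_0,0)$ along $\theta=\Theta(u_1)$ itself. Then (E.2) holds again, and the distances in (E.3), with $u'=u_1$, are zero. We have defined a tree model $M$. By the first part of Proposition 3.1, $\phi(M)=E_P(\phi)$.

Combining (E.1), (E.2), (E.3) and (D.1), and using $\lambda\ge1$, we get

$$E(\Delta_a)\le\lambda(2D+3)h+3h+\kappa\sqrt{(D+2)h}+\frac{3\lambda}L\le\lambda(3D+8)h+\frac{\kappa^2}{4\lambda}+\frac{3\lambda}L.$$

The second part of Proposition 3.1 gives $E|x_a^k-s^k(u_a)|\le h+3(a-1)/L$. Finally, $\Theta(u_p)$ has law $P$, so $E(z(u_p))\ge E_P(\psi)-h$. Substituting in (3.4) and using (3.1),

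$$E_P(\psi)-v(M)\le p\lambda(3D+10)h+\frac{p\kappa^2}{4\lambda}+\frac{3\lambda p^2}L\le\frac\epsilon8+\frac\epsilon8+\frac\epsilon4.\qquad\square$$

## F Proof of Theorem 5.1

Letting $\epsilon\to0$ in (3.6) shows that $\pi_{\sup}$ is the supremum of $E_P(\psi)$ over the calibrated probabilities.

Two calls suffice to force a price $x\ge0$ with mean $\mu$ to lie in $\{0,\bar x\}$. Quote the strike $\bar x$ at $0$ and the strike $\bar x/2$ at $\mu/2$. The first quote gives $x\le\bar x$. On $[0,\bar x]$ we have $(x-\bar x/2)^+\le x/2$, with equality only at the endpoints, so the second quote gives the claim.

*Part 1.* It is NP-complete to decide whether positive integers $a_1,\dots,a_d$ with sum $B$ have a subset of sum $B/2$ (Garey and Johnson 1979). Force $S_1^k\in\{0,a_k/B\}$, with $S_0^k=a_k/(2B)$, and let $K=1/(2d)$. Independent securities match these quotes.

If such a subset exists, let the securities with positive prices be that subset or its complement, each with probability $1/2$. This gives $\pi_{\sup}=1$. Otherwise $\pi_{\sup}\le1-1/(2dB)$. The logarithm of $dB$ is polynomial in the input length.

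*Part 2.* It is NP-complete to decide whether the elements of a family of three-element sets can be coloured red and blue with no set monochromatic (Lovász 1973). Add a new element to each set. We obtain $J$ four-element sets, numbered $c=1,\dots,J$, on elements $e=1,\dots,N$. We may assume that each element lies in $\deg(e)\ge1$ sets. The question becomes whether there is a *balanced* colouring, in which every set has exactly two red elements.

Create one security for each set $c$, one for each element $e$, and one for each pair $(c,e)$ with $e\in c$. Thus $d=5J+N$. With $R=3(J+1)(N+1)$, give the securities the sizes

$$a_c=23R+(N+1)c,\qquad a_e=26R+e,\qquad a_{ce}=38R-(N+1)c-e.$$

Let $B=87R$. A collection of securities has total size $B$ if and only if it is a triple $\{c,e,(c,e)\}$. Indeed, two sizes are too small and four are too large. Each size differs from its leading multiple of $R$ by less than $R/3$, so the three leading coefficients must be $23$, $26$ and $38$. The remainders then force the indices to agree.

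Write $S_i^k=(a_k/B)U_i^k$. Choose the initial prices and the calls so that $U_2^k\in\{0,1\}$ for every $k$, and the following holds.

| Security | $U_0$ | Values of $U_1$ |
|---|---|---|
| set $c$ | $1/J$ | $1/J$ |
| element $e$ | $\deg(e)/(4J)$ | $0$ or $\deg(e)/(2J)$ |
| pair $(c,e)$ | $1/(4J)$ | $0$ or $1/(2J)$ |

Independent martingales match these quotes, so B1 holds. Let $K=1/d$. Then $I_2=K$ exactly when the securities with $U_2^k=1$ form one of the triples above. Otherwise $|I_2-K|\ge1/(dB)$.

Suppose that a balanced colouring exists. At time-step $1$, choose it or its opposite, each with probability $1/2$. At time-step $2$, choose uniformly one of the $2J$ pairs $(c,e)$ with $e$ red, and set $U_2^k=1$ exactly on its triple. Let $U_1^k$ be the mean of $U_2^k$ given the colouring. This model is calibrated and has $I_2=K$, so $\pi_{\sup}=1$.

Suppose that no balanced colouring exists. Fix a calibrated $P$ and a value of $X_1$ with positive probability. The numbers

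$$U_1^c-\sum_{e\in c}U_1^{ce},\qquad U_1^e-\sum_{c\ni e}U_1^{ce}$$

are multiples of $1/(2J)$. If they were all zero, colouring $e$ red when $U_1^e>0$ would give a balanced colouring. So one of them has absolute value at least $1/(2J)$.

That number is the conditional mean of the same expression at time-step $2$. This expression vanishes when $I_2=K$, and its absolute value is at most $4J$. Hence $P(I_2\ne K\mid X_1)\ge1/(8J^2)$, and

$$\pi_{\sup}\le1-\frac1{8J^2dB}.$$

Since $8J^2dB$ is polynomial in $J$ and $N$, an algorithm polynomial in $\ell$ and $1/\epsilon$ would decide the colouring problem in polynomial time. □
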